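# Column-Restricted Packing in Directed Networks: An Õ(√n) Approximation for Edge-Disjoint Paths and No-Bottleneck Unsplittable Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

A packing integer program is *column-restricted* if the nonzero entries of each column are equal. Kolliopoulos and Stein showed that such a program, with $m$ rows, entries at most 1 and capacities at least $B\ge 1$, can be rounded at a loss of $O(m^{1/(\lfloor B\rfloor+1)})$. In their application to routing, every arc of the network becomes a row. We strengthen the theorem for programs that contain a network: up to polylogarithmic factors, all the arcs of an $n$-vertex directed network together cost no more than $n$ rows.

In particular, we obtain a randomized $O(\sqrt n\log^{3/2}n\log\log n)$-approximation for weighted edge-disjoint paths in arbitrary directed graphs, and for unsplittable flow when no demand exceeds the smallest capacity. The same bound holds for the integrality gap of the flow relaxation. The best earlier bound in terms of $n$ was $\tilde O(n^{2/3})$. The exponent $1/2$ matches the known integrality gap and the known hardness of approximation.

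**Keywords:** approximation algorithms, packing integer programs, edge-disjoint paths, directed graphs.

## 1 Introduction

A *packing integer program* (PIP) maximizes a nonnegative linear objective over nonnegative integer vectors, subject to capacity constraints with nonnegative coefficients. It is *column-restricted* if each variable has the same coefficient in all the constraints where it occurs. Kolliopoulos and Stein [15] introduced this class in order to round fractional routings. They fix a path for each request and write one row for each arc, so their guarantee depends on the number of arcs. A network, however, allows a request to change its path. We show that this freedom replaces the number of arcs by the number of vertices.

**Disjoint-path problems.** Let $G=(V,E)$ be a directed graph with $n$ vertices. In the *unsplittable flow problem* (UFP), the arcs have capacities, and each of $K$ commodities has a source, a sink, a demand and a profit. We seek a most profitable set of commodities that can be routed, each on one path, within the capacities. As in [15], we assume throughout that no demand exceeds the smallest capacity. This is the *no-bottleneck assumption*. Unit demands and unit capacities give the *edge-disjoint paths problem* (EDP). The notation $\tilde O$ hides factors polylogarithmic in the size of the graph.

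**Overview of previous work.** Kleinberg's greedy algorithm [14] gives an $O(\sqrt{|E|})$-approximation for EDP. For weighted UFP, Kolliopoulos and Stein obtained $O(\sqrt{|E|}\log|E|)$, and Baveja and Srinivasan [3] obtained $O(\sqrt{|E|})$. Guruswami et al. [13] proved that directed EDP is NP-hard to approximate within $|E|^{1/2-\varepsilon}$. Their instances are sparse, so in terms of $n$ these results leave a gap between the exponents $1/2$ and $1$.

For simple directed graphs, Chekuri and Khanna [5] lowered the EDP bound to $O(n^{4/5})$, and Varadarajan and Venkataraman [19] lowered it to $\tilde O(n^{2/3})$. Chekuri, Khanna and Shepherd [6] proved $O(\sqrt n)$ for undirected graphs and for acyclic graphs. Nguyen [16] also obtained this bound for EDP in those classes, and in directed graphs with all capacities at least 2. To our knowledge, the exponent $2/3$ for general directed graphs has not been improved since 2004.

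**Summary of our contribution.** We obtain the exponent $1/2$ in all directed graphs, with arbitrary profits and with arbitrary no-bottleneck demands and capacities. Table 1 compares the bounds.

| problem | earlier bounds | this paper |
|---|---|---|
| EDP | $\sqrt{\lvert E\rvert}$ [14], $\ n^{2/3}$ [19] | $\sqrt n$ |
| weighted UFP | $\sqrt{\lvert E\rvert}$ [3, 15] | $\sqrt n$ |
| weighted UFP, demands $\le1$, capacities $\ge b\in\mathbb N$ | $\lvert E\rvert^{1/(b+1)}$, $\ n^{1/b}$ [3, 15] | $n^{1/(b+1)}$ |

*Table 1: Approximation ratios in general directed graphs, with polylogarithmic factors omitted. The new algorithm is randomized.*

### 1.1 Packing integer programs with a network

The following class contains both column-restricted PIPs and UFP.

**Definition 1.1.** *A* network PIP *consists of the following data.*

- *A directed graph $G=(V,E)$ on $n$ vertices, with parallel arcs allowed, and capacities $u_e\ge B\ge1$.*
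- *Commodities $i=1,\dots,K$, each with terminals $s_i\ne t_i$ such that $t_i$ is reachable from $s_i$, a demand $\rho_i\in(0,1]$ and a profit $c_i\in(0,1]$. We normalize $\max_i c_i=1$.*
- *Rows $A_1,\dots,A_m\subseteq\{1,\dots,K\}$, where $m\ge0$, with capacities $u_r\ge B$.*

*A solution selects some commodities and an $s_i$–$t_i$ path for each of them. The selected demand on each arc and in each row must not exceed its capacity. The objective is the total profit.*

Put $b=\lfloor B\rfloor$, and let $\alpha$ be the largest number of rows containing one commodity. The linear relaxation selects a fraction $x_i\in[0,1]$ of commodity $i$ and may split it among paths. Its optimum is denoted by $y_*$.

The case $m=0$ is UFP. If the network is a single arc of large capacity, we have a column-restricted PIP with $0/1$ variables. General integer variables reduce to this case at a constant loss, by separating the integer part of an optimal fractional solution from its fractional part.

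**Previous work on packing programs.** The main theorem of Kolliopoulos and Stein is as follows.

**Theorem 1.1** ([15, Theorem 2.4]). *For a column-restricted PIP with parameters $m,\alpha,b,y_*$ as above, one can find in polynomial time a solution of value*
$$\Omega\left(\max\left\{\frac{y_*}{m^{1/(b+1)}},\ \frac{y_*}{\alpha^{1/b}},\ y_*\Big(\frac{y_*}{m\log\log m}\Big)^{1/b}\right\}\right).$$

Similar bounds were found independently in [3]. Chekuri, Mydlarz and Shepherd [7] later showed that no-bottleneck demands increase the worst-case integrality gap of a $0/1$ matrix by at most a constant factor. These general results treat each arc of a network as one more row.

**New results.** Put
$$\ell=\lceil\log n\rceil,\qquad N=n\ell,\qquad \beta=\lceil\log n\log\log n\rceil,$$
and define
$$\Gamma_{\rm rows}=\min\Big\{m^{1/(b+1)},\ \alpha^{1/b},\ (m/y_*)^{1/b}\Big\},\tag{1}$$
$$\Gamma_{\rm net}=\beta\,\min\{b,\ell\}\,\min\Big\{N^{1/(b+1)},\ \big(\sqrt N+\beta N/y_*\big)^{1/b}\Big\}.\tag{2}$$

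Our main result, Theorem 3.1, is a randomized polynomial-time algorithm that finds, for every network PIP, a solution of expected value
$$\Omega\left(\frac{y_*}{\Gamma_{\rm rows}+\Gamma_{\rm net}}\right).$$

The number of arcs does not appear. For a trivial network we have $\Gamma_{\rm net}=O(1)$, and all three bounds of Theorem 1.1 follow in expectation. The new content is the term $\Gamma_{\rm net}$. Section 4 gives its consequences for routing.

### 1.2 Spreading and rerouting

Long flow paths are the obstacle to rounding, because a long path is likely to meet a full arc. Such an arc does little harm where the commodity has many alternatives. We therefore measure a flow by its *rigidity*, which counts only the $\ell$ heaviest arcs at each vertex. The proof has two parts.

1. *Spreading.* At congestion $O(\beta)$, a fractional routing of value at least $\sqrt n$ can be changed so that the average commodity has rigidity $\tilde O(\sqrt n)$.
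2. *Rerouting.* When commodities are routed one at a time along random paths, rigidity takes the place of path length in the probability that a commodity is blocked.

Several tools come from earlier work. Lemma 2.1 adapts the region growing of Seymour [18] (see also [10]) to adversarial lengths. Crossing a cluster of a laminar order at the price of its diameter appears in Assadi, Hoppenworth and Wein [1] and in Filtser [11]. Our count of last common nodes is analogous to the count of branching events by Coppersmith and Elkin [9]. Bodwin, Haeupler and Parter [4] used repeated expander decomposition against faults of bounded degree, and Lemmas 3.3 and 3.4 apply that idea to a flow. The rounding descends from Raghavan and Thompson [17], and ordering the items by size is used in [2, 8].

Section 2 proves the spreading theorem. Section 3 gives the algorithm and the main theorem. Section 4 contains the applications, and Section 5 concludes.

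## 2 Spreading a fractional routing

### 2.1 Notation and basic facts

Logarithms are to base 2. We delete loops, and we add isolated vertices if needed so that $n\ge4$. Let $\delta(v)$ be the set of arcs entering or leaving $v$. Let $\partial X$ be the set of arcs with exactly one end in $X$. For a function $g$ and a set $D$, write $g(D)=\sum_{e\in D}g(e)$.

A *unit flow* for commodity $i$ is a convex combination of incidence vectors of simple $s_i$–$t_i$ paths. Every $s_i$–$t_i$ flow of value 1 dominates a unit flow, which flow decomposition finds in polynomial time.

The *rigidity* of $g:E\to\mathbb R_{\ge0}$ is
$$\|g\|=\sum_{v\in V}\ \max\{g(D): D\subseteq\delta(v),\ |D|\le \ell\}.$$
For example, a path with $k$ arcs has rigidity $2k$. If each of its arcs is replaced by $d\ge\ell$ parallel arcs that share the flow equally, the rigidity falls to $(k+1)\ell/d$.

A *toll* $z$ gives each vertex $v$ a function $z_v:\delta(v)\to[0,1]$ of total at most $\ell$. For $e=(v,w)$, put $z(e)=z_v(e)+z_w(e)$. The tolls form a polytope, and
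$$\|g\|=\max_z\langle z,g\rangle.\tag{3}$$

Throughout this section we fix rational numbers $x_i\in[0,1]$ and unit flows $g_i^0$ with rational path coefficients, such that
$$f:=\sum_i x_ig_i^0\le1\quad\text{on every arc}.$$
Put $F=\sum_i x_i$.

The spreading theorem is proved by duality. For Sections 2.2 and 2.3, fix arc lengths $\lambda\ge0$ and put
$$\Lambda=\langle\lambda,f\rangle,\qquad \mu(v)=\ell+\sum_{e\in\delta(v)}f(e)\lambda(e),\qquad M=\mu(V)=N+2\Lambda .$$
Let $\operatorname{dist}_z$ denote distance in $G$ under the lengths $\lambda+z$. The *robust diameter* of a nonempty set $U\subseteq V$ is
$$R(U)=\max_z\ \max_{v,w\in U}\operatorname{dist}_z(v,w)\in[0,\infty].$$
The paths defining these distances may leave $U$.

### 2.2 Ordering the vertices

A set of large robust diameter can be split so that little flow goes backward.

**Lemma 2.1.** *Suppose that $R(U)>60\sqrt{\mu(U)}$. Then $U$ has a partition into nonempty sets $U_1,U_2$ with the following property. If $\operatorname{back}(U)$ is the set of arcs from $U_2$ to $U_1$, then for some $W\in\{U_1,U_2\}$,*
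$$R(U)\,f(\operatorname{back}(U))\le 24(1+\log\log M)\,\mu(W)\log\frac{\mu(U)}{\mu(W)}.$$
*If $R(U)=\infty$, then $\operatorname{back}(U)$ is empty, and the left side is read as $0$.*

**Proof.** Write $R=R(U)$, and choose $z$ and $v_0,w_0\in U$ with $\operatorname{dist}_z(v_0,w_0)=R$. If $R=\infty$, let $U_2$ consist of the vertices of $U$ reachable from $v_0$.

Assume now that $R$ is finite. The sets
$$\{v\in U:\operatorname{dist}_z(v_0,v)\le R/3\}\quad\text{and}\quad\{v\in U:\operatorname{dist}_z(v,w_0)\le R/3\}$$
are disjoint. After reversing all arcs if necessary, we may assume that the first has measure at most $\mu(U)/2$. Put $d(v)=\operatorname{dist}_z(v_0,v)$, and for $0\le r\le R/3$ put
$$W_r=\{v\in U:d(v)\le r\},\qquad \psi(r)=\log\frac{\mu(U)}{\mu(W_r)}.$$
Let $t=\log\mu(U)$ and $J=1+\lfloor\log t\rfloor\le t$. The function $\psi$ is nonincreasing and takes values in $[1,t]$.

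Divide $[0,R/3]$ into $J$ equal intervals. Since $2^J>t$, one of them, say $[r_0,r_1]$, satisfies $\psi(r_0)\le2\psi(r_1)$. Divide it into $k=\lceil\psi(r_1)\rceil\le2\psi(r_1)$ equal intervals. On one of these, say $[r',r'']$, the function $\psi$ drops by at most 1. Hence $\mu(W_{r''})\le2\mu(W_{r'})$. The length of this interval is
$$\Delta=\frac{R}{3Jk}\ge\frac{60\cdot2^{t/2}}{6t^2}\ge2,$$
because $t^2\le5\cdot 2^{t/2}$ for all $t\ge0$.

Let $\phi(r)$ be the total flow $f$ on the arcs from $W_r$ to $U\setminus W_r$. We claim that
$$\int_{r'}^{r''-1}\phi(r)\,dr\le\mu(W_{r''}).\tag{4}$$
An arc $e=(v,w)$ inside $U$ is counted when $d(v)\le r<d(w)$, so it contributes only if $v\in W_{r''}$.

- If $w\in W_{r''}$, it is counted on an interval of length at most $\lambda(e)+z_v(e)+z_w(e)$.
- If $w\notin W_{r''}$, then $r''-1-d(v)<d(w)-d(v)-1\le\lambda(e)+z_v(e)$. So it is counted on an interval of length at most $\lambda(e)+z_v(e)$.

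Thus only tolls of vertices in $W_{r''}$ are needed. As $f\le1$, each such vertex contributes at most $\ell$ in tolls. This proves (4).

The range of integration has length at least $\Delta/2$. Therefore some $r$ in it satisfies
$$\phi(r)\le\frac{4\mu(W_r)}{\Delta}\le\frac{24J\,\mu(W_r)\psi(r)}{R}.$$
Take $U_2=W=W_r$. ∎

Start from $V$ and apply Lemma 2.1 recursively for as long as its hypothesis holds. We obtain a binary tree of *clusters*, in which $U_1$ is the left child of $U$ and $U_2$ is the right child. Every leaf $U$ satisfies
$$R(U)\le60\sqrt{\mu(U)}.\tag{5}$$
For a fixed vertex, the logarithms of the ratios of measures of consecutive clusters containing it sum to at most $\log M$. Consequently,
$$\sum_{U\text{ internal}}R(U)f(\operatorname{back}(U))\le24(1+\log\log M)\,M\log M.\tag{6}$$

### 2.3 Exchanging path segments

We next consider an auxiliary acyclic multigraph $\mathcal D$. To distinguish it from $G$, we speak of its *nodes* and *links*. It has sources $\sigma_1,\dots,\sigma_q$ and sinks $\sigma'_1,\dots,\sigma'_q$, each of degree one. A *linkage* is a partition of all its links into $q$ paths, the $a$-th of which runs from $\sigma_a$ to $\sigma'_a$. Suppose that a linkage exists, and choose one uniformly at random.

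Consider another node $\xi$, with $d\ge1$ entering links and hence $d$ leaving links. Let $I_\xi$ be the set of indices of the $d$ paths through $\xi$. For $a\in I_\xi$, let $\kappa_a^-$ and $\kappa_a^+$ be the links on which path $a$ enters and leaves $\xi$. Let $k_\xi^+$ count the ordered pairs of distinct paths whose last common node is $\xi$. Define $k_\xi^-$ in the same way for first common nodes. Then
$$k_\xi^\pm\le d^2,\qquad \sum_\xi k_\xi^\pm\le q^2.\tag{7}$$

The next lemma says that the paths through $\xi$ behave as if they chose uniformly among its leaving links, up to an error governed by $k_\xi^+$.

**Lemma 2.2.** *Let $\varphi(a,\kappa)$ be fixed numbers such that $|\varphi(a,\kappa)-\varphi(a,\kappa')|\le\omega$ for all $a$ and all links $\kappa,\kappa'$ leaving $\xi$. Then*
$$\mathbb E\sum_{a\in I_\xi}\Big(\varphi(a,\kappa_a^+)-\frac1d\sum_{\kappa\text{ leaving }\xi}\varphi(a,\kappa)\Big)\le\omega\,\mathbb E\sqrt{k_\xi^+}.$$
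*The same holds for entering links, with $\kappa_a^-$ and $k_\xi^-$.*

**Proof.** The left side equals
$$\frac1d\sum_{a\ne a'}\mathbb E\Big[\mathbf 1_{a,a'\in I_\xi}\big(\varphi(a,\kappa_a^+)-\varphi(a,\kappa_{a'}^+)\big)\Big].$$
Fix $a\neq a'$. Consider the linkages in which both paths pass through $\xi$ and share a later node. Let $\xi'$ be the first such node, and exchange the two segments between $\xi$ and $\xi'$.

Since $\mathcal D$ is acyclic, the result is again a linkage, and $\xi'$ is still the first common node after $\xi$. The exchange is therefore an involution on these linkages. It swaps $\kappa_a^+$ and $\kappa_{a'}^+$, so their total contribution is zero.

What remains is at most $\omega\,\mathbb E[k_\xi^+]/d$, and $k_\xi^+/d\le\sqrt{k_\xi^+}$ by (7). For entering links, reverse $\mathcal D$. ∎

We now show that the commodities have short paths on average, even if each of them faces its own toll.

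**Lemma 2.3.** *For any tolls $z^1,\dots,z^K$,*
$$\sum_ix_i\operatorname{dist}_{z^i}(s_i,t_i)\le M+48(1+\log\log M)M\log M+122F\sqrt M .$$

**Proof.** Clear denominators with a positive integer $Q$. This gives a list of $q=QF$ simple paths $P_1,\dots,P_q$. Of these, $Qx_i$ belong to commodity $i$, and $Qf(e)$ contain the arc $e$. Write $s_a,t_a,z^a$ for the terminals and the toll of the commodity of $P_a$. Put
$$\pi_a(v)=\min\{\operatorname{dist}_{z^a}(s_a,v),\ \operatorname{dist}_{z^a}(s_a,t_a)\}.$$
These numbers are finite, and $\pi_a(w)-\pi_a(v)\le\operatorname{dist}_{z^a}(v,w)$ for all $v,w$.

*The auxiliary graph.* Fix $a$. Starting from the root, replace an internal cluster by its two children whenever $P_a$ contains none of its back arcs. This produces a partition of $V$. Each part is either a leaf or an internal cluster with a back arc on $P_a$.

Every arc of $P_a$ between different parts goes from left to right, since the smallest cluster containing both its ends was replaced. Hence $P_a$ traverses a left-to-right sequence of parts and meets each in a single subpath, possibly one vertex. Call these subpaths its *visits*.

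The graph $\mathcal D$ has one node for each leaf that has a visit, shared by all visits to that leaf. It has a separate node for each visit to an internal cluster. We call these the *cluster nodes*. For each $a$, add new links that join $\sigma_a$, the nodes of the successive visits of $P_a$, and $\sigma'_a$, in this order. These paths form a linkage. Along a link between cluster nodes, the leftmost leaf of the cluster moves strictly to the right. Thus $\mathcal D$ is acyclic.

A link between cluster nodes is a copy of an arc of $G$ and inherits its length and tolls. Links at sources and sinks have zero length and zero tolls. For the link $\kappa$ entering a visit, let $\operatorname{hd}\kappa$ be the first vertex of that visit. For the link $\kappa$ leaving a visit, let $\operatorname{tl}\kappa$ be its last vertex. For every index $a$, define
$$\varphi^-(a,\kappa)=-\pi_a(\operatorname{hd}\kappa)+z^a_{\operatorname{hd}\kappa}(\kappa),\qquad
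\varphi^+(a,\kappa)=\pi_a(\operatorname{tl}\kappa)+z^a_{\operatorname{tl}\kappa}(\kappa).$$

Take any linkage. Expand $\pi_a(t_a)-\pi_a(s_a)$ as a telescoping sum along its $a$-th path, and bound the increment across each copy of an arc $e$ by $\lambda(e)+z^a(e)$. Summing over $a$ gives
$$Q\sum_ix_i\operatorname{dist}_{z^i}(s_i,t_i)\le\sum_\kappa\lambda(\kappa)+\sum_\xi\Phi_\xi,\tag{8}$$
where $\xi$ ranges over the cluster nodes and
$$\Phi_\xi=\sum_{a\in I_\xi}\big(\varphi^-(a,\kappa_a^-)+\varphi^+(a,\kappa_a^+)\big).$$
We bound the expectation of the right side of (8) for a uniformly random linkage.

*Internal clusters.* A node $\xi$ of an internal cluster $U$ lies on exactly one path. Hence $\Phi_\xi\le R(U)+2\le2R(U)$. The cluster $U$ has at most $Qf(\operatorname{back}(U))$ such nodes. By (6), all internal clusters together contribute at most $48Q(1+\log\log M)M\log M$.

*Leaves.* Let $\xi$ be the node of a leaf $U$, and let $\Lambda_U$ be the total $\lambda$-length of the visits to $U$. For any index $a$,
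$$\sum_{\kappa\text{ entering }\xi}\varphi^-(a,\kappa)+\sum_{\kappa\text{ leaving }\xi}\varphi^+(a,\kappa)\le\Lambda_U+Q\ell|U|.\tag{9}$$
To see this, pair the links according to the original visits, and bound the increase of $\pi_a$ along each visit by its length under $\lambda+z^a$. Including the tolls on the entering and leaving links, each term $z^a_v(e)$ with $v\in U$ occurs at most $Qf(e)\le Q$ times.

By (5), both $\varphi^-$ and $\varphi^+$ satisfy the hypothesis of Lemma 2.2 with $\omega=R(U)+1\le61\sqrt{\mu(U)}$. That lemma and (9) give
$$\mathbb E\,\Phi_\xi\le\Lambda_U+Q\ell|U|+61\sqrt{\mu(U)}\ \mathbb E\Big[\sqrt{k_\xi^-}+\sqrt{k_\xi^+}\Big].$$
The leaves partition $V$. By (7) and the Cauchy–Schwarz inequality, the last terms sum to at most $122\,q\sqrt M$. The terms $Q\ell|U|$ sum to at most $QN$. Finally, $\sum_\kappa\lambda(\kappa)+\sum_U\Lambda_U\le Q\Lambda$.

Substitute these bounds in (8), divide by $Q$, and use $\Lambda+N\le M$. ∎

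### 2.4 The spreading theorem

**Theorem 2.1.** *There is an absolute positive integer $C$ such that, if $F\le\beta\sqrt N$, there are unit flows $g_i$ with*
$$\sum_ix_ig_i\le C\beta f\qquad\text{and}\qquad\sum_ix_i\|g_i\|\le C\beta N .$$

**Proof.** We first show that, for a suitable $C$, all lengths $\lambda\ge0$ and all tolls $z^i$ satisfy
$$\sum_ix_i\operatorname{dist}_{z^i}(s_i,t_i)\le C\beta(\Lambda+N).\tag{10}$$
If $\Lambda\le N^2$, then $(1+\log\log M)\log M=O(\beta)$ and $F\sqrt M\le\beta M$, so Lemma 2.3 gives (10). If $\Lambda>N^2$, use the original paths. Each pays a toll of at most $2n$, so the left side is at most $\Lambda+2nF\le3\beta\Lambda$.

Now consider the pairs $(h,\tau)$ such that $h\ge\sum_ix_ig_i$ and $\tau\ge\sum_ix_i\|g_i\|$ for some unit flows $g_i$. They form a closed, convex, upward closed set. Suppose that it does not contain $(C\beta f,C\beta N)$. Strict separation gives $\lambda\ge0$ and $\theta\ge0$ with
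$$\sum_ix_i\min_{g_i}\big(\langle\lambda,g_i\rangle+\theta\|g_i\|\big)>C\beta\big(\langle\lambda,f\rangle+\theta N\big).$$
After increasing $\theta$ slightly and rescaling, we may take $\theta=1$. By (3) and the minimax theorem,
$$\min_{g_i}\big(\langle\lambda,g_i\rangle+\|g_i\|\big)=\max_z\min_{g_i}\langle\lambda+z,g_i\rangle=\max_z\operatorname{dist}_z(s_i,t_i).$$
This contradicts (10). ∎

Because the congestion is measured against $f$ itself, we can apply the theorem separately to groups of commodities. This removes the bound on $F$ and accommodates profits.

**Corollary 2.1.** *For any $F$ and any profits $c_i\in(0,1]$, one can find in polynomial time unit flows $g_i$ with*
$$\sum_ix_ig_i\le C\beta\qquad\text{and}\qquad\sum_ic_ix_i\|g_i\|\le2C\beta N+4C\sqrt N\sum_ic_ix_i .$$

**Proof.** For $k\ge0$, let class $k$ contain the commodities with $c_i\in(2^{-k-1},2^{-k}]$, and let $F_k$ be its total $x$-mass. Partition the class into groups of mass at most $\beta\sqrt N$, merging groups for as long as possible. At most one group then has mass at most $\beta\sqrt N/2$, so there are at most $1+2F_k/(\beta\sqrt N)$ groups.

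Apply Theorem 2.1 to each group, with that group's own flow in place of $f$. The new loads sum to at most $C\beta f\le C\beta$. The weighted rigidity is at most
$$\sum_{k\ge0}2^{-k}\,C\beta N\Big(1+\frac{2F_k}{\beta\sqrt N}\Big)\le2C\beta N+4C\sqrt N\sum_ic_ix_i .$$

To find such flows, minimize $\sum_ic_ix_i\|g_i\|$ over flows of value 1, subject to $\sum_ix_ig_i\le C\beta$. This is a linear program of polynomial size, because
$$\|g\|=\sum_v\min_{\tau\ge0}\Big(\ell\tau+\sum_{e\in\delta(v)}\max\{g(e)-\tau,0\}\Big).$$
Passing to the dominated unit flows increases neither loads nor rigidities. ∎

## 3 Approximating a network PIP

### 3.1 The rounding procedure

We treat two kinds of instance, both with all capacities at least $b$. An instance is *uniform* if all demands equal 1 and all capacities are integers. It is *small* if all demands are at most $1/3$.

The procedure in Figure 1 takes a vector $x\in[0,1]^K$ that satisfies the rows, unit flows $g_i$, and a rate $\eta\in(0,1]$. Write $y=\sum_ic_ix_i$, and assume $y>0$.

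> **Algorithm ROUTE$(x,g,\eta)$**
>
> **Step 1.** Order the commodities by nondecreasing demand. Perform Steps 2–4 for each commodity $i$ in turn.
>
> **Step 2.** Call $i$ *row-blocked* if some row containing it has residual capacity less than $\rho_i$.
>
> **Step 3.** Let $Z$ be the set of arcs of residual capacity less than $\rho_i$. By a maximum flow computation, look for a unit flow $h\le2g_i$ that vanishes on $Z$. If there is none, call $i$ *arc-blocked*.
>
> **Step 4.** If $i$ is not blocked in either way, accept it with probability $\eta x_i$. If it is accepted, route it on a random path $P_i$ from the convex combination $h$.

*Figure 1: Algorithm ROUTE.*

The output is always feasible, and its expected value is
$$\eta\sum_ic_ix_i\big(1-\Pr[i\text{ is blocked}]\big).\tag{11}$$
Put $P_j=\emptyset$ if $j$ is not accepted. Whatever happened before $j$ was processed, the conditional probability that $e\in P_j$ is at most $2\eta x_jg_j(e)$.

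We use a standard form of the Chernoff bound. Let $X_1,X_2,\dots$ be finitely many random variables in $[0,1]$, revealed in order. Suppose that their conditional means given the past are bounded by constants whose sum is at most $\theta>0$. Then, for $T>0$,
$$\Pr\Big[\sum_jX_j\ge T\Big]\le(3\theta/T)^T.\tag{12}$$
Indeed, we may assume $r=T/\theta>1$. The inequality $r^X\le1+(r-1)X$ gives $\mathbb E\,r^{\sum X_j}\le\exp((r-1)\theta)\le3^T$, and Markov's inequality gives (12).

**Lemma 3.1.** *Consider a row or arc of capacity $u$ whose fractional load under $(x,g)$ is at most $\gamma u$. The probability that its residual capacity is less than $\rho_i$ when $i$ is reached is at most $(9\gamma\eta)^T$. Here $T=u\ge b$ in a uniform instance, and $T=2u/(3\rho_i)\ge2b$ in a small instance.*

**Proof.** For $j$ before $i$, let $X_j$ be the load that $j$ adds, divided by $\rho_i$. The order of processing ensures $X_j\le1$. In both kinds of instance, the event implies $\sum_jX_j\ge T$. Apply (12) with $\theta=2\gamma\eta u/\rho_i\le3\gamma\eta T$. ∎

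**Lemma 3.2.** *Suppose that the instance is uniform or small, and that*
$$1/\eta\ge144\big(1+\min\{\alpha,m/y\}^{1/b}\big).\tag{13}$$
*Then $\sum_ic_ix_i\Pr[i\text{ is row-blocked}]\le y/8$.*

**Proof.** Use Lemma 3.1 with $\gamma=1$. We have $u_r/\rho_i\le3T/2\le2^T$. So row $r$ blocks $i$ with probability at most
$$(9\eta)^T=(18\eta)^T2^{-T}\le(18\eta)^b\rho_i/u_r .$$
Since $\rho_i/u_r\le1$, summing by commodities bounds the total by $(18\eta)^b\alpha y$. Since $\sum_{i\in A_r}c_ix_i\rho_i/u_r\le1$, summing by rows bounds it by $(18\eta)^bm$. Now apply (13). ∎

### 3.2 Avoiding full arcs

Fix a unit flow $g$ from $s$ to $t$. We divide its support into an exceptional set, of weight $O(\|g\|)$, and pieces that tolerate the loss of a few arcs at every vertex. This division is needed only in the analysis.

At each vertex $v$, mark the $\ell$ heaviest arcs of $\delta(v)$, or all of them if there are fewer. Let $\tau_v$ be their total weight divided by $\ell$. Let $H_0$ be the set of all marked arcs. Then
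$$g(H_0)\le\|g\|=\ell\sum_v\tau_v,\qquad g(e)\le\tau_v\quad\text{for }e\in\delta(v)\setminus H_0 .$$
For an arc set $D$, define
$$\nu_D(v)=160\,\tau_v+\frac{g(D\cap\delta(v))}{4\ell}.$$
A *core* is a nonempty set $D\subseteq\operatorname{supp}(g)\setminus H_0$, together with a vertex set $U$ containing the ends of its arcs, such that
$$g(D\cap\partial X)\ge\min\{\nu_D(X),\nu_D(U\setminus X)\}\qquad\text{for all }X\subseteq U.\tag{14}$$

**Lemma 3.3.** *The support of $g$ can be partitioned into at most $\binom n2$ cores and a set $H$ with $g(H)\le321\|g\|$.*

**Proof.** Start with $H_1=\operatorname{supp}(g)\setminus H_0$. While $g(H_1)>320\|g\|$, perform the following round.

Begin with the partition $\{V\}$. As long as possible, split a part $U$ into sets $X$ and $U\setminus X$ such that the arcs of $H_1$ between them, in both directions, weigh less than $\min\{\nu_{H_1}(X),\nu_{H_1}(U\setminus X)\}$. Charge each split to the side with fewer vertices. A vertex is charged at most $\ell$ times. Hence the arcs of $H_1$ between the final parts weigh at most
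$$\ell\,\nu_{H_1}(V)=160\|g\|+g(H_1)/2<g(H_1).$$
So some final part contains an arc of $H_1$. For each such part, the set $D$ of arcs of $H_1$ inside it is a core, because $\nu_D\le\nu_{H_1}$. Remove these cores from $H_1$. This ends the round.

Each core takes all the remaining arcs between some pair of vertices, so at most $\binom n2$ cores are produced. At the end, let $H=H_1\cup(H_0\cap\operatorname{supp}(g))$. ∎

**Lemma 3.4.** *Let $Z$ be a set of arcs with $g(Z\cap H)\le1/4$. Suppose that*
$$g(Z\cap D\cap\delta(v))\le\nu_D(v)/4\tag{15}$$
*for every core $D$ of the partition and every vertex $v$. Then some unit flow $h\le2g$ vanishes on $Z$.*

**Proof.** Let $X$ contain $s$ but not $t$. For a core $D$ with vertex set $U$, sum (15) over whichever of $U\cap X$ and $U\setminus X$ has smaller $\nu_D$-weight. By (14), this gives $g(Z\cap D\cap\partial X)\le g(D\cap\partial X)/4$. Adding over the cores and $H$, we obtain
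$$g(Z\cap\partial X)\le\frac{g(\partial X)+1}{4}.$$

Let $p\ge1$ be the flow leaving $X$. The flow entering $X$ is $p-1$, so $g(\partial X)=2p-1$ and $g(Z\cap\partial X)\le p/2$. Thus the arcs that leave $X$ and are not in $Z$ have weight at least $p/2\ge1/2$. Apply the max-flow min-cut theorem with capacities $2g$ on $E\setminus Z$. ∎

A simple path uses at most two arcs at any vertex. For this reason, the arcs filled by ROUTE are very likely to satisfy (15).

**Lemma 3.5.** *Consider a uniform instance in which every arc has capacity $b$ and $\sum_jx_jg_j\le\gamma b$. Let $S\ge\sqrt n$, and suppose that*
$$1/\eta\ge10^5\,\gamma\,\min\{b,\ell\}\,S^{1/b}.\tag{16}$$
*Then every commodity $i$ satisfies*
$$\Pr[i\text{ is arc-blocked}]\le\frac18+\frac{\|g_i\|}{8S}.$$

**Proof.** Put $\epsilon=\gamma\eta$ and $g=g_i$. Fix the partition of Lemma 3.3 for $g$. Let $Z$ be the set of arcs that carry $b$ paths when $i$ is reached. We bound the probability that a hypothesis of Lemma 3.4 fails.

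By Lemma 3.1 and Markov's inequality,
$$\Pr[g(Z\cap H)>1/4]\le4\cdot321\,\|g\|\,(9\epsilon)^b\le\frac{\|g\|}{8S}.$$

Next fix a core $D$ and a vertex $v$ incident to it, so that $\tau_v>0$. For $j$ before $i$, put
$$X_j=\frac{g(P_j\cap D\cap\delta(v))}{2\tau_v}\in[0,1].$$
If (15) fails at $(D,v)$, then
$$\sum_jX_j\ge T:=\frac{b\,\nu_D(v)}{8\tau_v}\ge20b .$$
The conditional means of the $X_j$ are bounded by constants whose sum is at most
$$\frac{\epsilon b\,g(D\cap\delta(v))}{\tau_v}\le\frac{4\ell\epsilon b\,\nu_D(v)}{\tau_v}=32\ell\epsilon T .$$
By (12), the failure probability is at most $(96\ell\epsilon)^T$. From (16) we get
$$(96\ell\epsilon)^b\le\frac1S\Big(\frac{\ell}{1000\min\{b,\ell\}}\Big)^b\le\frac{\exp(\ell/1000)}{S}\le n^{-1/4}.$$
The middle inequality is immediate if $b\ge\ell$. Otherwise it follows from $t^b\le\exp(tb)$ for $t\ge0$.

Since $T\ge20b$, the failure probability at $(D,v)$ is at most $n^{-5}$. There are at most $n^3$ such pairs, and $n^{-2}\le1/8$. ∎

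### 3.3 The approximation algorithm

Figure 2 gives the full algorithm.

> **Algorithm SPREAD_AND_ROUTE**
>
> **Step 1.** Solve the linear relaxation, obtaining fractions $x_i$ and unit flows $g_i^0$.
>
> **Step 2.** If the commodities with $\rho_i\le1/3$ contribute at least $y_*/2$, keep only these. Run ROUTE$(x,g^0,\eta)$, where $\eta$ satisfies (13) and $1/\eta\ge18n^{1/(2b)}$. Go to Step 5.
>
> **Step 3.** Otherwise keep only the commodities with $\rho_i>1/3$. Raise their demands to 1, divide $x$ by 6, and round the row capacities down. Replace each arc $e$ by $\min\{\lfloor u_e/b\rfloor,K\}$ parallel arcs of capacity $b$, which share its flow equally.
>
> **Step 4.** Apply Corollary 2.1 to $x/b$ to obtain flows $g_i$. Put $\gamma=C\beta$ and $S=4Cb(\sqrt N+\beta N/y)$. Run ROUTE$(x,g,\eta)$, where $\eta$ satisfies (13) and (16).
>
> **Step 5.** Output the better of the resulting solution and a single commodity of profit 1.

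*Figure 2: Algorithm SPREAD_AND_ROUTE. Here $y$ is the value of the current vector $x$, and $\eta$ is a rational number within a factor 2 of the largest value allowed.*

We can now prove the main theorem.

**Theorem 3.1.** *Let a network PIP as in Definition 1.1 have fractional optimum $y_*$. Algorithm SPREAD_AND_ROUTE runs in randomized polynomial time and returns a feasible solution of expected value*
$$\Omega\left(\frac{y_*}{\Gamma_{\rm rows}+\Gamma_{\rm net}}\right),$$
*where $\Gamma_{\rm rows}$ and $\Gamma_{\rm net}$ are given by (1) and (2). The implied constant is absolute.*

**Proof.** The algorithm solves at most two linear programs and $K$ maximum flow problems, all of polynomial size. Step 3 only raises demands and lowers total capacities, so the output is feasible for the original program.

*Case A: Step 2 applies.* Then $y\ge y_*/2$. If $g_i^0(Z)\le1/2$, commodity $i$ is not arc-blocked, since we can discard the paths that meet $Z$ and rescale the rest. As $g_i^0(E)\le n$, Lemma 3.1 and Markov's inequality give
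$$\Pr[i\text{ is arc-blocked}]\le2n(9\eta)^{2b}\le1/2 .$$
By Lemma 3.2 and (11), the expected value is at least $3\eta y/8$.

*Case B: Steps 3 and 4 apply.* Then $y\ge y_*/12$. After Step 3, the load of row $r$ is at most $u_r/2\le\lfloor u_r\rfloor$. The total load on the copies of $e$ is at most $u_e/2\le b\lfloor u_e/b\rfloor$, and it is also at most $K$. Each copy therefore has load at most $b$, and Corollary 2.1 applies to $x/b$. It gives
$$\sum_ix_ig_i\le\gamma b,\qquad \sum_ic_ix_i\|g_i\|\le2Cb\beta N+4C\sqrt N\,y\le Sy .$$
By Lemma 3.5, $\sum_ic_ix_i\Pr[i\text{ is arc-blocked}]\le y/4$. By Lemma 3.2 and (11), the expected value is at least $5\eta y/8$.

Since $b^{1/b}\le2$ and $n^{1/(2b)}\le(\sqrt N)^{1/b}$, in both cases $1/\eta=O(\Gamma')$, where
$$\Gamma'=\min\{\alpha,m/y_*\}^{1/b}+\beta\min\{b,\ell\}\big(\sqrt N+\beta N/y_*\big)^{1/b}.$$
So the expected value is $\Omega(y_*/\Gamma')$.

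It remains to account for the first entries of the minima in (1) and (2). Put $\Gamma=\Gamma_{\rm rows}+\Gamma_{\rm net}$. If $y_*\le\Gamma$, the single commodity of Step 5 suffices. Assume that $y_*>\Gamma$.

- If the minimum in (1) is $m^{1/(b+1)}$, then $y_*>m^{1/(b+1)}$, and hence $(m/y_*)^{1/b}\le m^{1/(b+1)}$.
- If the last minimum in (2) is $N^{1/(b+1)}$, then $y_*>\beta N^{1/(b+1)}$, and hence $\sqrt N+\beta N/y_*\le2N^{b/(b+1)}$.

Thus $\Gamma'\le2\Gamma$, which completes the proof. ∎

## 4 Applications to disjoint paths

### 4.1 Edge-disjoint paths and weighted unsplittable flow

**Theorem 4.1.** *Weighted no-bottleneck UFP on directed graphs with $n$ vertices has a randomized polynomial-time algorithm whose expected profit is*
$$\Omega\left(\frac{y_*}{\sqrt n\,\log^{3/2}n\,\log\log n}\right).$$
*In particular, the flow relaxation has integrality gap $O(\sqrt n\log^{3/2}n\log\log n)$. Both statements hold for weighted EDP.*

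**Proof.** Discard the commodities that have no path or no profit. Scale so that the largest demand and the largest profit are 1. Apply Theorem 3.1 with $m=0$ and $B=1$. Then $\Gamma_{\rm rows}=0$ and $\Gamma_{\rm net}\le\beta\sqrt N$. ∎

The integrality gap for EDP is $\Omega(\sqrt n)$, even in acyclic graphs (see [12, 6]). So the worst-case gap in directed graphs is now determined up to a polylogarithmic factor. Moreover, $n\le2|E|$ once isolated vertices are deleted. The result of [13] therefore implies that directed EDP is NP-hard to approximate within $n^{1/2-\varepsilon}$, for every fixed $\varepsilon>0$.

### 4.2 Larger capacities

Taking $m=0$ and general $B$ in Theorem 3.1 gives the following tradeoff.

**Corollary 4.1.** *Consider weighted UFP on a directed graph with $n$ vertices, in which every capacity is at least $B\ge1$ times the largest demand. The flow relaxation can be rounded in randomized polynomial time, losing a factor $\tilde O(n^{1/(\lfloor B\rfloor+1)})$ in expected profit. If $y_*$ is at least $\sqrt n$ times the largest profit, the factor is $\tilde O(n^{1/(2\lfloor B\rfloor)})$.*

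## 5 Concluding remarks

In the rounding of column-restricted programs, a directed network costs no more than one row per vertex, up to polylogarithmic factors. This determines the exponent of $n$ in the integrality gap for directed edge-disjoint paths and no-bottleneck unsplittable flow.

Three questions remain open here. First, we do not know whether the factor $\log^{3/2}n\log\log n$ can be removed, as it can in undirected and acyclic graphs [6]. Second, our algorithm is randomized, whereas that of [15] is deterministic. Third, for $\lfloor B\rfloor\ge2$ we have no lower bound matching Corollary 4.1.
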